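# Sign Patterns That Suffice for Full-Form Model-Free Adaptive Control of Multivariable Systems

Claude

*Autonomous unpublished manuscript*

*Abstract*—It has been claimed that multivariable model-free adaptive control (MFAC) needs no diagonal dominance, only a nonsingular input gain whose entries keep their signs. This note determines the sign patterns for which that is true. The set point is constant, the loop starts at rest from a correctly signed estimate, and the estimator has no reset. The pseudo Jacobian matrix varies arbitrarily within known bounds, and its memory blocks satisfy a sign and stability condition. i) A large input weight regulates all such plants if and only if every component of the coupling graph is an in-tree or an out-tree. A weight quadratic in the initial error is then enough, and for coupled patterns this order cannot be improved. ii) For every other pattern there are bounds within which, for each large weight, some smooth plant drives an arbitrarily small error to infinity. iii) With free tuning, the law that keeps the matrix inverse can be made stable exactly for triangular patterns. The law that replaces the inverse by a norm can be made stable exactly for the patterns in i).

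## I. INTRODUCTION

MFAC describes an unknown plant by an equivalent dynamic linearization model (EDLM). It estimates the coefficient of this model, the pseudo Jacobian matrix (PJM), from input and output data. For a single loop, the structural prior knowledge is the sign of the input gain.

For several loops it is less clear what should replace that sign. Hou and Jin [2] assume a diagonally dominant gain, reset the estimate, and use a matrix norm in place of a matrix inverse. Zhang [1] keeps the inverse and asks only for a nonsingular gain with fixed signs. Theorem 2 of [1] asserts regulation for every sufficiently large input weight $\lambda$. The later paper [3] turns to the closed-loop poles at frozen time, which do not decide the stability of a time-varying loop. Example 1 below contradicts the assertion of [1] under the assumptions written out there. This raises the question: *for which sign patterns are the signs enough?*

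The closest result is due to Banaji and Rutherford [4, Theorem 2]. All products $AB^T$ of matrices with a given sign pattern have real nonnegative spectrum if and only if the bipartite graph of the pattern is a forest. That concerns constant matrices, and forests turn out not to suffice here. Blanchini and Giordano [5] test the structural stability of a given reaction network through products of projections and piecewise-linear Lyapunov functions; both devices are used below. The tuning scheme of [6] handles any known polytope of nonsingular Jacobians of a static plant, but with a different controller built from that polytope. We also borrow the time-scale separation of low-gain integral control [7] and the idea of Barabanov's extremal norm [8].

The contributions, under Assumptions 1–3 below, are as follows.

1) The patterns for which a large weight works are classified, with the sharp order of the weight. Neither dominance nor slow variation is assumed.
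2) For all other patterns, divergence is proved for the complete adaptive loop, estimator included.
3) The benefit of keeping the inverse is identified exactly. It enlarges the class of patterns, but not at large weights.

Section II describes the plants, and Section III states the results. Section IV gives two examples and Section V concludes. The proofs are in Appendices A–C.

## II. EDLM WITH A PRESCRIBED SIGN PATTERN

Let $u,y\in\mathbb R^m$, and fix orders $l_y\ge0$ and $l_u\ge1$. The full-form EDLM is
$$\Delta y(i+1)=\Phi(i)\Delta L(i),\qquad \Phi=[\Phi_1,\dots,\Phi_{l_y+l_u}],\tag{1}$$
where $\Delta L(i)$ stacks $\Delta y(i),\dots,\Delta y(i-l_y+1)$ and $\Delta u(i),\dots,\Delta u(i-l_u+1)$. The loop starts at rest: $\Delta y(i+1)=\Delta u(i)=0$ for $i\le0$. The error is $e(i)=y^d-y(i)$, with $y^d$ constant. We use the Euclidean norm and its induced matrix norm.

Let $S$ be a matrix with entries in $\{0,\pm1\}$. Let $Q$ be the set of real matrices with these signs, zeros included. We suppose that $Q$ contains a nonsingular matrix. After permuting the inputs and changing their signs, $S$ has a positive diagonal. For $a>1$, let $K_a$ consist of the matrices in $Q$ whose nonzero entries have modulus in $[1/a,a]$. Nonsingular matrices are dense in $K_a$ and in $Q$.

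*Assumption 1:* The gain $\Phi_{l_y+1}(i)$ is nonsingular and lies in $K_a$.

*Assumption 2:* The blocks $\Phi_1(i),\dots,\Phi_{l_y}(i)$ are diagonal and nonnegative, with sum at most $(1-1/a)I$. The delayed input blocks lie in the closure $\bar Q$ and have entries of modulus at most $a$.

*Assumption 3:* The initial estimate has $\hat\Phi_{l_y+1}(1)\in K_a$, and all its entries have modulus at most $a$.

A *plant* is any sequence $\Phi(i)$ satisfying Assumptions 1 and 2. It is *simple* if all blocks except the gain vanish. The estimate with gain block $B$ and zeros elsewhere is written $\langle B\rangle$.

*Remark 1:* The positive results need some condition on the memory blocks. For $\Delta y(i+1)=\Delta u(i)-\Delta u(i-1)$, no bounded input removes a nonzero error. The negative results use only simple plants.

The *coupling graph* has an arc $q\to p$ whenever $p\ne q$ and $S_{pq}\ne0$.

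*Definition 1:* $S$ is *triangular* if its coupling graph has no directed cycle. It is *rooted* if each connected component is a tree whose arcs all point toward a root or all point away from a root.

Let $\Gamma$ be the bipartite graph that joins row $p$ to column $q$ when $S_{pq}\neq0$. Contracting its diagonal edges gives the coupling graph. Hence $S$ is rooted exactly when $\Gamma$ is a forest in which no component has both a row and a column of degree at least three.

## III. MFAC LAWS AND THEIR STABILITY ANALYSIS

### A. Controller and Estimator

Write $\hat B=\hat\Phi_{l_y+1}$. A *tuning* consists of $\lambda,\mu>0$ and step factors $\rho_k\in(0,1]$. Put $\rho=\rho_{l_y+1}$. The algorithm of [1, (8)–(9)], with past inputs indexed as in (1), is
$$\hat\Phi(i+1)=\hat\Phi(i)+\frac{[\Delta y(i+1)-\hat\Phi(i)\Delta L(i)]\,\Delta L(i)^T}{\mu+|\Delta L(i)|^2},\tag{2}$$
$$\Delta u(i)=\xi(\hat B(i))\,[\rho e(i)-r(i)],\tag{3}$$
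where
$$r(i)=\sum_{k=1}^{l_y}\rho_k\hat\Phi_k(i)\Delta y(i-k+1)+\sum_{k=2}^{l_u}\rho_{l_y+k}\hat\Phi_{l_y+k}(i)\Delta u(i-k+1).$$
The *inverse law* of [1] uses $\xi(B)=(\lambda I+B^TB)^{-1}B^T$. The *norm law* uses $\xi(B)=B^T/(\lambda+\|B\|^2)$.

### B. Stability Analysis

Call a matrix $G$ *contracting* if for every $a'>1$ there are a norm $N$ and $\alpha>0$ such that
$$N(x-hAGx)\le(1-\alpha h)N(x)\quad\text{for all }x,\ A\in K_{a'},\ 0<h\le\alpha.$$

*Lemma 1:* Let $B\in Q$. If $S$ is rooted, then $B^T$ is contracting. If $S$ is triangular, then $B^{-1}$ and all positive diagonal matrices are contracting.

The positive results give the bounds
$$|e(i)|\le C\exp(-ch(i-1))\,|e(1)|,\qquad \sum_i|\Delta u(i)|\le C|e(1)|.\tag{4}$$

*Theorem 1:* Fix $\mu$ and the step factors, and use the inverse law.

i) Let $S$ be rooted. For every $a>1$ there are $C,c>0$ such that $\lambda\ge C(1+|e(1)|^2)$ implies (4), with $h=\rho/\lambda$, whenever Assumptions 1–3 hold. This is also true of the norm law.

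ii) Let $S$ not be rooted. Then there are $a$, $\lambda_0$ and a nonsingular $B\in K_a$ with the following property. For every $\lambda\ge\lambda_0$ and $\epsilon\in(0,1]$, some simple plant and some initial error of size $\epsilon$ give $|e(i)|\to\infty$ and $|u(i)|\to\infty$ from $\hat\Phi(1)=\langle B\rangle$.

iii) If $S$ is not diagonal, the conclusion of ii) holds with "of size $\epsilon$" replaced by "of size at most $\sqrt\lambda$".

iv) The runs in ii) and iii) can be produced by time-invariant systems $y(i+1)=\Psi(y(i),u(i),u(i-1))$. Here $\Psi$ is smooth and globally Lipschitz, and $\partial\Psi/\partial u(i)\in K_a$ everywhere.

*Remark 2:* The bound $a$ in ii)–iv) is fixed, while the plant and its Lipschitz constant may depend on $\lambda$ and $e(1)$. Thus a threshold $\lambda_{\min}$ that depends only on the PJM bounds and the initial error exists exactly for rooted patterns. By iii), its quadratic order is sharp for every coupled rooted pattern once $a$ is large enough.

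Say that a law *stabilizes* $S$ if for every $a>1$ some tuning gives $\sup_i|e(i)|\to0$ as $e(1)\to0$, uniformly under Assumptions 1–3.

*Theorem 2:* The norm law stabilizes $S$ if and only if $S$ is rooted. The inverse law stabilizes $S$ if and only if $S$ is triangular.

More precisely, let $S$ be triangular, fix $a$ and $\mu$, and take all step factors equal to $\rho$. There are $C,c>0$ such that the inverse law gives (4), with $h=\rho$, whenever $\lambda\le c$ and $\rho(1+|e(1)|^2)\le c$.

*Proof:* Appendix A proves Lemma 1 and the positive statements. Appendix B completes Theorem 2, and Appendix C completes Theorem 1.

## IV. EXAMPLES

*Example 1:* Take the linear plant $y(i+1)=Au(i)$ and $\hat\Phi(1)=\langle B\rangle$, where
$$A=\begin{bmatrix}1&2\\2&1\end{bmatrix},\qquad B=b\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad e(1)=\frac1{\sqrt2}\begin{bmatrix}1\\-1\end{bmatrix}.$$
For small $b>0$ and every large $\lambda$, the inverse law gives $|e(i)|\to\infty$. Yet $\hat B(i)$ stays nonsingular, with positive entries, for all time. So a single plant contradicts [1, Theorem 2] under the assumptions written out there. (One further assumption is imported in [1] by reference and not stated.) The proof is at the end of Appendix C.

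*Example 2:* Let $m=4$, with arcs $1\to3$, $2\to3$ and $2\to4$. Here $\Gamma$ is a tree, so by [4] all eigenvalues of $AB^T$ are positive for $A,B\in Q$. Every frozen loop $\dot e=-AB^Te$ is therefore stable. But row 3 and column 2 have degree three, so Theorem 1 ii) applies.

There are two remedies. One is the inverse law with a small weight and small step factors, by Theorem 2. The other is a large weight with a positive *diagonal* initial estimate, by Lemmas 1 and 2. For this pattern, entering the correct signs of the couplings destroys a guarantee that holds when they are ignored.

## V. CONCLUSION

Under Assumptions 1–3, signs can replace diagonal dominance at large weights exactly for rooted patterns. Keeping the inverse extends stability exactly to triangular patterns, provided the tuning is changed. The divergence results concern the estimator (2) and are not claimed for estimators with resets.

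## APPENDIX A

Throughout, $C$ denotes a constant that may change from line to line. Given a scale $h>0$, put $H(B)=\rho\xi(B)/h$. Then (3) reads
$$\Delta u(i)=hH(\hat B(i))\,[e(i)-r(i)/\rho].\tag{5}$$
Let $\ell(i)$ be $\Delta L(i)$ with $\Delta u(i)$ removed.

*Proof of Lemma 1:* Order the loops so that $S$ is lower triangular. If $G$ is $B^{-1}$ or positive diagonal, the matrices $AG$ are lower triangular and bounded, with diagonals bounded below by a positive constant. The norm $\max_p|x_p|/M^p$ then works for large $M$.

Now let $S$ be rooted. It suffices to treat one component and add the resulting norms. Since the component is a tree, simultaneous sign changes of inputs and outputs make all off-diagonal entries nonpositive. Then $B^{-1}\ge0$ entrywise. For large $M$, the vector $g=(M,M^2,\dots,M^m)^T$ and its reversal $g'$ satisfy $Ag\ge\mathbf 1$ and $A^Tg'\ge\mathbf 1$ for all $A\in K_{a'}$.

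Suppose that every column has at most two nonzero entries. Then $AB^T$ has nonpositive off-diagonal entries. With $w=B^{-T}g>0$ we have $AB^Tw\ge\alpha w$ for a small $\alpha>0$. So for small $h$, the matrix $I-hAB^T$ is nonnegative and contracts $\max_p|x_p|/w_p$ by the factor $1-\alpha h$.

Otherwise every row has at most two nonzero entries, and $B^TA$ has nonpositive off-diagonal entries. With $w=B^{-1}g'>0$ we have $w^TB^TA\ge\alpha w^T$. So $N(x)=\sum_qw_q|(B^Tx)_q|$ works. ∎

*Lemma 2:* Let $G$ be contracting. Fix $a$, $\mu$ and a bound on the ratios $\rho_k/\rho$. There are $\delta,C,c>0$, and for each $\delta'\in(0,1]$ there is $c'>0$, such that (4) holds for every plant provided that:

- the entries of $\hat\Phi(1)$ have modulus at most $a$;
- $\|H(B')-G\|\le\delta$ whenever $\|B'-\hat B(1)\|\le\delta'$;
- $h(1+|e(1)|^2)\le c'$.

*Proof:* Solving (1) gives $\Delta y(i+1)=\sum_{j=1}^iT(i,j)\Delta u(j)$. By Assumption 2, $T(i,j)\in\bar Q$ and $\|T(i,j)\|\le C\vartheta^{i-j}$ for a fixed $\vartheta<1$. Also $T(i,i)\in K_a$. Hence $A_i=\sum_jT(i,j)$ lies in a fixed $K_{a'}$.

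Take $N$ and $\alpha$ for this $a'$, and set
$$V_j=(1-\alpha h/2)^{j-1}N(e(1)),\qquad C_1=1+\max_{N(x)\le1}|Gx|.$$
Assume inductively that $N(e(j))\le V_j$ for $j\le i$ and $|\Delta u(j)|\le C_1hV_j$ for $j<i$. For small $h$, this gives $|\Delta y(j)|+|\ell(j)|\le ChV_j$ for $j\le i$. Applying (2) step by step, we obtain
$$\|\hat\Phi(j)-\hat\Phi(1)\|\le Ch^2\sum_kV_k^2\le Ch|e(1)|^2\le\delta'\qquad(j\le i).$$
By (5), $|\Delta u(j)-hGe(j)|\le C(\delta+h)hV_j$ for $j\le i$. Moreover $|e(j)-e(i)|\le Ch(i-j)V_j$. Therefore
$$|\Delta y(i+1)-hA_iGe(i)|\le C(\delta+h)h\sum_{j\le i}\vartheta^{i-j}(1+i-j)V_j\le C(\delta+h)hV_i.$$
For small $\delta$ and $c'$, these bounds give $|\Delta u(i)|\le C_1hV_i$ and $N(e(i+1))\le V_{i+1}$. The induction closes, and (4) follows. ∎

*Proof of the positive statements:* For Theorem 1 i), take $h=\rho/\lambda$. For both laws, $H(B')=B'^T+O(1/\lambda)$ on bounded sets. For the inverse law in Theorem 2, take $h=\rho$. Then $H(B')=B'^{-1}+O(\lambda)$ near $K_a$.

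In each case, Lemmas 1 and 2 apply to all $\hat B(1)$ in a neighborhood of any given $B\in K_a$. Finitely many such neighborhoods cover $K_a$. ∎

## APPENDIX B

If $e(1)$ is supported on one component of $\Gamma$, all signals stay on that component and the estimate stays block diagonal. For the negative results we may therefore assume that $\Gamma$ is connected.

Let $K$ be $Q$ or some $K_a$. Let $\mathcal W_K(G)$ be the semigroup generated by $\exp(-tAG)$, with $A\in K$ and $t\ge0$. Call $G$ *full* if it is nonsingular and $G_{qp}\ne0$ whenever $S_{pq}\ne0$. Write $\iota_p$ for the coordinate vectors.

*Lemma 3:* If $G$ is full, the orbit of every $x\neq0$ under $\mathcal W_K(G)$ spans $\mathbb R^m$. If $\mathcal W_K(G)$ is also unbounded, there are a norm $N$, a number $\alpha>0$ and a finite set $\mathcal F\subset K$ of nonsingular matrices such that each $x$ has an $A\in\mathcal F$ with
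$$N(x-hAGx)\ge(1+\alpha h)N(x)\quad\text{for all }h>0.\tag{6}$$

*Proof:* An invariant subspace is invariant under every $AG$, and by linearity under $\iota_p\iota_q^TG$ for every edge $(p,q)$. If it is nonzero, it contains some $\iota_p$, since $G$ is nonsingular. By fullness it then contains $\iota_{p'}$ for every row $p'$ sharing a column with $p$. So it equals $\mathbb R^m$.

The vectors with bounded orbit form an invariant subspace, which is therefore zero when the semigroup is unbounded. By compactness there are finitely many products $W_k$ with $\max_k|W_kx|>2|x|$ for all $x\ne0$. After a perturbation, they use a finite set $\mathcal F$ of nonsingular gains.

Let $W_k$ have total duration $T_k$, and let $W_k(\tau)$ be its transition matrix over the last $\tau$ time units. Choose $\alpha>0$ with $\exp(\alpha T_k)\le2$ for all $k$, and put
$$N(x)=\max_k\ \max_{0\le\tau\le T_k}\exp(-\alpha\tau)|W_k(\tau)x|.$$
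For $x\neq0$ the maximum exceeds $|x|$, so it is attained at some $\tau>0$. Let $A$ be the first gain used in that $W_k(\tau)$. Then $N(\exp(-tAG)x)\ge\exp(\alpha t)N(x)$ for small $t$. Thus the convex function $h\mapsto N(x-hAGx)$ has right derivative at least $\alpha N(x)$ at zero, which gives (6). ∎

*Lemma 4:* Let $\hat\Phi(1)=\langle B\rangle$, and suppose that (6) holds in one of two settings:

- (a) the tuning is fixed, $h=1$ and $G=H(B)$;
- (b) $\mu$ and the step factors are fixed, $\lambda$ is large, $h=\rho/\lambda$ and $G=B^T$.

There are $C,\delta_0>0$, independent of $\lambda$ in (b), with the following property. If $0<\sqrt h|e(1)|<\delta\le\delta_0$, some simple plant with gains in $\mathcal F$ reaches a time $i$ at which
$$\delta\le\sqrt h|e(i)|\le(1+Ch)\delta,\qquad\|\hat\Phi(i)-\langle B\rangle\|\le C\delta^2,\qquad|\ell(i)|\le C\delta\sqrt h.$$

*Proof:* At each step choose the gain from (6) with $x=e(j)$, and put $N_j=N(e(j))$. Define $C_1$ as in Lemma 2. Suppose that for all $j<i$,
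$$\sqrt h|e(j)|<\delta,\qquad|\Delta u(j)|\le C_1hN_j,\qquad N_{j+1}\ge(1+\alpha h/2)N_j.$$
Then $|\ell(i)|\le ChN_i$, and (2) gives
$$\|\hat\Phi(i)-\langle B\rangle\|\le Ch^2\sum_{j<i}N_j^2\le C\delta^2.$$
Hence $|r(i)|\le C\delta^2hN_i$, and
$$|\Delta u(i)-hGe(i)|\le C\big(\delta^2+\|H(B)-G\|\big)hN_i.$$
For small $\delta_0$, and large $\lambda$ in (b), the last two hypotheses follow for $j=i$. So the error grows geometrically until $\sqrt h|e|$ first reaches $\delta$. The stated bounds hold at that time. ∎

Next we describe the maneuvers that the plant will perform. Call $(x,B')$ *outward* if $B'$ is nonsingular and some nonsingular $A\in Q$ satisfies
$$x_p(AB'^Tx)_p<0\quad\text{for all }p.$$
This condition is open, and is unchanged when $x$ is multiplied by a nonzero number. A *plan* for $(x,B)$ consists of three stages that end at an outward pair:

1. Move $x$ by an element of $\mathcal W_Q(B^T)$.
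2. With $s=B^Tx$ and some $0\le\theta<1/l_u$, replace $B$ by $B'=B(I-\theta ss^T/|s|^2)$.
3. Move $x$ by an element of $\mathcal W_Q(B'^T)$.

By continuity we may use the closures of these semigroups when looking for a plan. We then approximate stage 3, and after it stage 1, by finite products with nonsingular gains.

*Lemma 5:* If $S$ is not rooted, there is a nonsingular $B\in Q$ such that $\mathcal W_Q(B^T)$ is unbounded and every $x\neq0$ has a plan. If $S$ is merely not diagonal, there is a nonsingular $B\in Q$ for which some $x$ has a plan.

*Proof:* Let $s$ always denote the transpose of the current matrix applied to the current $x$. The gain $S_{pq}\iota_p\iota_q^T\in\bar Q$ moves only $x_p$, by $\dot x_p=-S_{pq}s_q$. If $B\in Q$, this drives $s_q$ exponentially to zero. In the limit we say that *row $p$ clears column $q$*.

*Step 1: Reaching an outward pair.* Let $B'^T$ be full. Call $x\ne0$ *weakly outward* if each row with $x_p\neq0$ has a column $q$ with $S_{pq}x_ps_q<0$. We show that such an $x$ can be moved to an outward one.

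If $x$ has a zero coordinate, there are rows $p,p'$ sharing a column $q$, with $x_p=0$ and $x_{p'}\neq0$. If $s_q=0$, a short move of $x_{p'}$ makes it nonzero. A short move along $(p,q)$ then gives $S_{pq}x_ps_q<0$. Short moves preserve the earlier strict inequalities. Once every row has such a column, take a nonsingular $A\in Q$ in which these entries dominate. By openness, the same moves work for all directions near $\pm x$.

*Step 2: Reversing a sign.* Fix a row $p$ and two columns $q,q'$ adjacent to it. Suppose that every $x\neq0$ can be moved to a point at which
$$s_{q'}\ne0,\qquad\frac{s_q/B_{pq}}{s_{q'}/B_{pq'}}>l_u.\tag{7}$$
Multiply column $q'$ of $B$ by a large positive factor. This changes neither $\mathcal W_Q(B^T)$ nor (7). As the factor grows, stage 2 gives
$$\frac{B'_{pq}}{B_{pq}}\longrightarrow1-\theta\,\frac{s_q/B_{pq}}{s_{q'}/B_{pq'}},$$
which is negative for $\theta$ near $1/l_u$. By compactness of the sphere, one factor serves all $x$.

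Excluding finitely many $\theta$ makes $B'^T$ full. Since $S_{pq}B'_{pq}<0$, the vector $\iota_p$ is weakly outward. Also $s_q$ is still nonzero, and it grows exponentially under the move along $(p,q)$. So the direction of $x$ tends to $\pm\iota_p$, and Step 1 completes a plan.

If $S$ is not diagonal, some row has two columns. Since $B$ is nonsingular, $s$ is arbitrary, so (7) holds for some $x$. This proves the second assertion.

*Step 3: $\Gamma$ is a tree and $S$ is not rooted.* Take any nonsingular $B\in Q$. There is a path $p_0,q_1,p_1,\dots,q_k,p_k,q'$, with $k\ge0$, whose first row and last column have degree at least three. Let $f,g$ be columns adjacent to $p_0$ and off the path. Let $p,p'$ be rows adjacent to $q'$ and off the path. The diagonal is a perfect matching, so one of these rows, say $p$, has another column $q$.

Let $U_f$ be the operation in which $p_0$ clears $f$ and then $p_1,\dots,p_k$ clear $q_1,\dots,q_k$ in turn. Define $U_g$ in the same way. Repeat the round
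$$U_f;\qquad p'\text{ clears }q';\qquad U_g;\qquad p\text{ clears }q'.$$
Because $\Gamma$ is a tree, the path coordinates after $U_f$ or $U_g$ depend only on rows that never move. So passing from $U_f$ to $U_g$ changes $s_{q'}$ by a constant $d$, and passing back changes it by $-d$.

Here $d$ is a nonzero multiple of the initial value of $s_f/B_{p_0f}-s_g/B_{p_0g}$. By Lemma 3, any $x\ne0$ can first be moved so that $d\neq0$. Each round then adds $-d/B_{pq'}$ to $x_p$, so the semigroup is unbounded. Moreover $|s_q|\to\infty$, while $s_{q'}$ takes both values $\pm d$ between consecutive moves of $x_p$. Hence (7) eventually holds.

*Step 4: $\Gamma$ has a cycle.* Take a shortest cycle $p_1,q_1,\dots,p_k,q_k$, with indices modulo $k$. It has no chord. When $p_{t+1}$ removes an amount $\omega$ from $s_{q_t}$, it adds $\kappa_t\omega$ to $s_{q_{t+1}}$, where
$$\kappa_t=-B_{p_{t+1}q_{t+1}}/B_{p_{t+1}q_t}.$$
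No other column of the cycle changes. Choose a nonsingular $B\in Q$ for which $\kappa=\prod_t\kappa_t$ has $|\kappa|>1$.

Clearing $q_2,\dots,q_k$ in turn leaves $s_{q_1}=d$, a nonzero linear functional of $x$. By Lemma 3 we may assume $d\ne0$. Each further trip around the cycle multiplies this value by $\kappa$, so the semigroup is unbounded.

If $\kappa<0$, leave $\eta d$ in $q_1$ and pass the rest on to $q_k$. For $(p,q,q')=(p_1,q_k,q_1)$, the ratio in (7) is then $-\kappa(1-\eta)/\eta$. This exceeds $l_u$ for small $\eta>0$.

If $\kappa>1$, let $A\in\bar Q$ have entries $A_{p_{t+1}q_t}=1/B_{p_{t+1}q_t}$ and zeros elsewhere. Then $\dot s_{q_t}=-s_{q_t}+\kappa_{t-1}s_{q_{t-1}}$. So the nonzero eigenvalues of $-AB^T$ are $z-1$, with $z^k=\kappa$. The positive eigenvalue $\kappa^{1/k}-1$ is simple and has strictly largest real part, and its eigenvector is weakly outward. Every $x$ outside a hyperplane aligns with this eigenvector, and by Lemma 3 every $x\neq0$ can leave that hyperplane. Step 1 gives a plan with $\theta=0$. ∎

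*Proof of necessity in Theorem 2:* For the norm law and a pattern that is not rooted, take $B$ from Lemma 5 and $\mathcal F$ from Lemma 3. Choose $a$ so that $K_a$ contains both. For every tuning, $H(B)$ is a positive multiple of $B^T$. By Lemma 4(a), arbitrarily small errors reach a fixed size.

For the inverse law, let $p_1\to\dots\to p_k\to p_1$ be a directed cycle. With $G=I$, apply the gains $S_{p_{j+1}p_j}\iota_{p_{j+1}}\iota_{p_j}^T$ for $j=1,\dots,k$, each for a time $t$. The product has trace $m\pm t^k$, so its spectral radius exceeds one for large $t$. This persists when the gains are perturbed into some $K_a$ and $G$ ranges over a neighborhood of $I$. Now
$$(1+\lambda)\xi(B)-I=(\lambda I+B^TB)^{-1}\big[\lambda(B^T-I)+B^T(I-B)\big]=O(\|B-I\|),$$
uniformly in $\lambda>0$. Enlarging $a$, we get a nonempty relatively open set $O\subset K_a$ of nonsingular matrices such that $\mathcal W_{K_a}(\xi(B))$ is unbounded for all $B\in O$ and all $\lambda$.

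Fix a tuning. For each edge $(p,q)$, the entry $\xi(B)_{qp}$ is a rational function of the free entries of $B$. It is not identically zero, since $\xi(B)=B^T/\lambda+O(\|B\|^3)$. So $\xi(B)$ is full for some $B\in O$, and Lemmas 3 and 4(a) give instability. ∎

## APPENDIX C

Here the inverse law is used and $h=\rho/\lambda$. The next lemma shows that the plant can keep the loop moving outward forever.

*Lemma 6:* Given $\gamma>0$, $M\ge1$ and a nonsingular $A\in Q$, there is $b_0>0$ with the following property for all $h\le b_0$. Suppose that at time $i_0$ the matrix $\hat B$ is nonsingular, $\Delta u=\sigma v$ and $\hat B^Tn=\beta v$, where $n,v$ are unit vectors and $\sigma,\beta>0$. Suppose also that
$$n_p(Av)_p\le-\gamma\ \text{ for all }p,\qquad\|\hat\Phi\|\le b_0,\qquad|\Delta L|\le M\sigma,\qquad h|e|^2\le1.\tag{8}$$
Then the run can be continued with gains $D_iA$ so that $|e(i)|,|u(i)|\to\infty$. The $D_i$ are diagonal, with entries in a compact subset of $(0,\infty)$ that depends only on $\gamma$ and $A$.

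*Proof:* Put $l=l_y+l_u$, $M_1=l2^{l+1}M$ and $\zeta=\gamma/(4\|A\|)\le1/4$. With $z_i=(r(i)+\hat B(i)\Delta u(i))/\rho$, the law (3) is equivalent to
$$\Delta u(i)=h\hat B(i)^T(e(i)-z_i).\tag{9}$$
We construct positive numbers $\sigma_i,\beta_i,R_i$ such that
$$\Delta u(i)=\sigma_iv,\quad\hat B(i)^Tn=\beta_iv,\quad e(i)=R_in+z_i,\quad\sigma_i=h\beta_iR_i,\tag{10}$$
$$|\Delta L(i)|\le M_1\sigma_i,\quad\|\hat\Phi(i)\|\le(1+4M_1)b_0,\quad X_i:=h\beta_iR_i^2\le1.\tag{11}$$
For small $b_0$, the first two bounds in (11) imply
$$|z_i|\le\zeta\sigma_i/2,\qquad|\hat\Phi(i)\Delta L(i)|\le\zeta\sigma_i/2.\tag{12}$$
At $i_0$, (10) follows from (9) and the nonsingularity of $\hat B$. Then $R_{i_0}\le2|e(i_0)|$, so $X_{i_0}\le4b_0$ and (11) holds.

*Inductive step.* Pick any $t_i\in[1,5/4]$. For a trial vector $z$ with $|z|\le\zeta\sigma_i$, set
$$\Delta y(i+1)=-t_i\sigma_in+(I-nn^T)(z_i-z).\tag{13}$$
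Then $e(i+1)=R_{i+1}n+z$, where $R_{i+1}=R_i+t_i\sigma_i+n^T(z_i-z)$.

The prediction error $\varepsilon=\Delta y(i+1)-\hat\Phi(i)\Delta L(i)$ satisfies $|\varepsilon|\le2\sigma_i$ and $n^T\varepsilon\le-\sigma_i/2$. Since $\sigma_i^2=h\beta_iX_i\le b_0^2$, the denominator $\nu$ in (2) lies in $[\mu,2\mu]$. The update adds $\sigma_i\varepsilon v^T/\nu$ to $\hat B$. Hence $\hat B(i+1)^Tn=\beta_{i+1}v$, and
$$\frac{hX_i}{4\mu}\le1-\frac{\beta_{i+1}}{\beta_i}\le\frac{2hX_i}{\mu},\qquad\frac{h\beta_i}2\le\frac{R_{i+1}}{R_i}-1\le2h\beta_i.\tag{14}$$

Put $\sigma_{i+1}=h\beta_{i+1}R_{i+1}$, and tentatively $\Delta u(i+1)=\sigma_{i+1}v$. For small $b_0$, the three bounds in (11) persist:

- By (14), $\sigma_{i+1}/\sigma_i\in[1/2,2]$. Together with $|\Delta y(i+1)|\le2\sigma_i$ and (8), this bounds each block of $\Delta L(i+1)$ by $2^{l+1}M\sigma_{i+1}$.
- We have $\|\hat\Phi(i+1)-\hat\Phi(i)\|\le2M_1\sigma_i^2/\nu\le4M_1(\beta_i-\beta_{i+1})$. These bounds telescope, and $\beta_{i_0}\le b_0$.
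- We have $X_{i+1}/X_i\le(1-hX_i/(4\mu))(1+2hb_0)^2$. This is at most $2$, and at most $1$ when $X_i\ge1/2$.

As in (12), the continuous map
$$z\mapsto\big(r(i+1)+\sigma_{i+1}\hat B(i+1)v\big)/\rho$$
therefore sends the ball $|z|\le\zeta\sigma_i$ into itself. Take a fixed point, by Brouwer's theorem. Then (9) holds at $i+1$, so the tentative input is the actual one, and (10) holds.

*The gains.* In (13), $\Delta y(i+1)/\sigma_i$ is within $2\zeta$ of $-t_in$. By (8), $|n_p|\ge4\zeta$ and $\gamma\le|(Av)_p|\le\|A\|$, and $(Av)_p$ has the sign of $-n_p$. So $\Delta y(i+1)=D_iA\Delta u(i)$, with $D_i$ as stated.

*Divergence.* The sequence $R_i$ increases. If it were bounded, (14) would give $1/\beta_{i+1}-1/\beta_i\le4h^2R_i^2/\mu\le C$. Then $\sum_i\beta_i=\infty$, and (14) would force $R_i\to\infty$. Hence $R_i\to\infty$. Finally, $|e(i)|\ge R_i/2$ and $\sigma_i\ge(R_{i+1}-R_i)/2$, so both $e$ and $u$ diverge. ∎

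*Proof of Theorem 1 ii):* The plant first amplifies the error, then carries out a plan, and then follows Lemma 6.

*Choice of $B$.* Take $B_*$ from Lemma 5. By openness and compactness, finitely many plans serve all unit vectors, each plan on a compact set of directions. We may suppose that each ends with a stage 3 piece of positive duration. There is $\gamma>0$ such that the final directions $n$ of $x$ and $v$ of $B'^Tx$ satisfy $n_p(Av)_p\le-2\gamma$, with one matrix $A$ for each plan.

Let $M=2(l_y+l_u)(1+\max\|A'\|)$, where $A'$ runs over the gains used in the plans. Take the least of the resulting numbers $b_0$ from Lemma 6. Put $B=bB_*$, with $b>0$ so small that $3\|B\|\le b_0$. The same plans work for $B$ once their durations are divided by $b$.

*Amplification.* Put $x=\sqrt h\,e/\delta$, with $\delta$ to be fixed below. For large $\lambda$, Lemmas 3 and 4(b) lead from any initial error of size $\epsilon$ to
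$$|x|=1+O(h),\qquad\hat\Phi=\langle B\rangle+O(\delta^2),\qquad|\ell|=O(\sqrt h).$$

*Passage to a differential equation.* Fix $\delta$, and use a gain $A(t)$ that is piecewise constant in $t=hi$. While $x$ and $\hat\Phi$ stay bounded, (5) gives inductively $|\ell|=O(\sqrt h)$ and $\Delta u=\delta\sqrt h\,(s+O(h))$, where $s=\hat B^Tx$. So the loop is an Euler scheme with step $h$ for
$$\dot x=-As,\qquad\dot{\hat\Phi}=\frac{\delta^2}{\mu}(As-\hat\Phi\Lambda)\Lambda^T,\tag{15}$$
where $\Lambda$ stacks $l_y$ copies of $As$ and $l_u$ copies of $s$. The local error is $O(h^2)$, except for $l_y+l_u$ steps after the start and after each switch, where it is $O(h)$. By Gronwall's inequality, the loop converges to (15) as $h\to0$, uniformly over bounded solutions on bounded intervals with boundedly many switches.

*Carrying out the plan.* In stages 1 and 3, use the planned gains and durations. As $\delta\to0$, the estimate freezes and (15) becomes the planned flow.

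For stage 2, fix a nonsingular $A_0\in Q$ and apply the gain $\delta^3A_0$ for a time $T/\delta^2$. In the time $\tau=\delta^2t$, (15) depends smoothly on $\delta$. At $\delta=0$ it is
$$x'=0,\qquad\hat\Phi'=-\mu^{-1}\hat\Phi\Lambda_0\Lambda_0^T,$$
where $\Lambda_0$ is $\Lambda$ with zero output slots. Let $s_0=B^Tx$. The solution from $\langle B\rangle$ subtracts $\theta Bs_0s_0^T/|s_0|^2$ from every input block, where
$$\theta'=\mu^{-1}(1-l_u\theta)(1-\theta)^2|s_0|^2,\qquad\theta(0)=0.$$
Thus $\theta$ runs through $[0,1/l_u)$, and we choose $T$ to reach the planned value. The limiting estimate has gain block $B'$ and norm at most $2\|B\|$.

These limits are uniform in the starting direction. Fix $\delta$ small, and then take $\lambda$ large. At the end of the plan, $\hat B$ is nonsingular. Let $v$ be the direction of $\Delta u$, and $n$ that of $\hat B^{-T}v$. They are close to the planned directions, and all inequalities in (8) hold strictly. Lemma 6 now gives divergence.

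All gains used are nonsingular. They lie in a compact subset of $Q$ that is independent of $\lambda$ and $\epsilon$, hence in one $K_a$. ∎

*Proof of Theorem 1 iii):* Work on a nondiagonal component, with a unit vector $x$ that has a plan. Start from $e(1)=\delta x/\sqrt h$ and omit the amplification. For $\delta\le\sqrt\rho$ we have $|e(1)|\le\sqrt\lambda$. ∎

*Proof of Theorem 1 iv):* We first make the outputs $y(i)$ distinct. Before $i_0$, all increments $\Delta y(i+1)$ are nonzero. So it suffices to multiply the gains, one after another, by factors close to one. This preserves the strict inequalities (8) and at most doubles $a$. From $i_0$ on, $n^T\Delta y(i+1)=-t_i\sigma_i$, and we choose $t_i$ to avoid the earlier outputs.

Write $\sigma_i=|\Delta u(i)|$ for all $i$, and let $A_i$ be the gain at time $i$. We have $|y(i)|\to\infty$, and for $i\ge i_0$ the $\sigma_i$ are bounded with $\sigma_{i+1}/\sigma_i\in[1/2,2]$. Hence, for some $c>0$, the balls of radius $c\sigma_i$ about the $y(i)$ are disjoint and locally finite.

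Let $\varphi$ be a smooth function with values in $[0,1]$, supported in the unit ball, with $\varphi(0)=1$. Let $\psi$ be smooth and bounded, with $0\le\psi'\le1$ and $\psi(t)=t$ on $[-1,1]$. Applying $\psi$ coordinatewise, set
$$\Psi(y,u,u')=y+A_1(u-u')+\sum_i\varphi\Big(\frac{y-y(i)}{c\sigma_i}\Big)(A_i-A_1)\,\sigma_i\,\psi\Big(\frac{u-u'}{\sigma_i}\Big).$$
This function is smooth, has bounded first derivatives, and reproduces the run. Each entry of $\partial\Psi/\partial u$ lies between the corresponding entries of $A_1$ and some $A_i$. So $\partial\Psi/\partial u\in K_a$. ∎

*Proof for Example 1:* Take $n=v=e(1)$, so that $Av=-n$. Lemma 6 applies at $i_0=1$ with $\gamma=1/2$ and $M=1$, provided $3b\le b_0$ and $\lambda$ is large.

Every block of the estimate maps the line $\mathbb Rn$ into itself, so the fixed point can be taken on that line. With $t_i=1$, (13) becomes $\Delta y(i+1)=-\sigma_in=A\Delta u(i)$. The diverging run is therefore the run of the linear plant. Finally, $\hat B(i)$ has eigenvalues $3b$ and $\beta_i\in(0,b]$, and entries $(3b\pm\beta_i)/2>0$. ∎
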